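# Optimal Rate and Long Memory of Alternating Minimization for Bilinear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast full-batch alternating minimization can settle on the target of a noiseless Gaussian bilinear regression problem with $\kappa N$ observations in dimension $N$, for every $\kappa>2$. Over all bi-convex losses that keep the target fixed, the best local contraction factor per iteration is $\sin^2(\pi/\kappa)$. The lower bound holds even if the samples are reweighted after inspecting the data, and explicit weights attain it. The square loss is at the opposite extreme. Its contraction factor tends to one, its relaxation time is asymptotic to $\frac12\bar\chi\log N$, and its limiting memory kernel decays as $\exp[-(1+o(1))\sqrt{8t/\bar\chi}]$, where $\bar\chi$ solves a scalar equation. The proofs do not use the replica method.

## 1 Introduction

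Alternating minimization (AM) treats a function of two vectors by minimizing over each in turn:

$$
\hat v^{t}=\arg\min_v\mathcal L(\hat u^{t-1},v),\qquad \hat u^{t}=\arg\min_u\mathcal L(u,\hat v^{t}).\tag{1}
$$

Okajima and Takahashi [1] studied (1) for bilinear regression, with the same data used at every step. For an arbitrary bi-convex loss, their replica computation gives an effective process in which each step depends on the whole past. Solving it numerically for the square loss, they observed that some memory survives after the target has been found, and described this memory as short-term. Since their framework leaves the loss free, it invites a question: *how short is this residual memory, and how short can the choice of loss make it?*

Convergence guarantees for AM in this model go back to Zhong, Jain and Dhillon [2]. The sharpest ones, due to Chandrasekher, Lou and Pananjady [3], use fresh data at every step. In that online setup the square loss converges linearly, with a factor of order $1/\kappa$ for large $\kappa$. Without resampling, Lee and Stöger [4] prove convergence for dense Gaussian measurement matrices, with logarithmic oversampling. Celentano, Cheng, Pananjady and Verchand [5] establish a rigorous state evolution for a class of algorithms with convex or saddle-point updates, and McRae [6] gives landscape guarantees for rank-one measurements. To our knowledge, the exact local rate of full-batch AM in the proportional regime was not known for any loss.

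It is classical that this rate is that of block Gauss–Seidel applied to the Hessian; see [7]. Here it is a squared canonical correlation between two random subspaces. Random matrix predictions for local rates appear in [8], and independent uniform subspaces obey Wachter's law [9]. Our subspaces have dependent, unbounded row scalings, which change the answer.

Several ideas below have precedents. Optimizing a spectral edge sample by sample is how optimal spectral initializations were found [10, 11]. Optimal reweighting is related to semidefinite programming [12], and Montanari and Sen [13] build semidefinite witnesses from spectral functions of a random matrix. Slow relaxation caused by rare regions goes back to Lifshitz [14]; see also [15]. Liu, Wang and Wu [16] showed that the largest observations spoil local convexity in phase retrieval.

**Summary of main results.**

- The optimal contraction factor is $\sin^2(\pi/\kappa)$. No reweighting of the samples does better, and smooth losses in the class of [1] come arbitrarily close (Subsection 4.1).
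- For the square loss, the stationary response is determined by one scalar equation. Both the response and the memory kernel are stretched exponentials, whose exponent we find exactly (Subsection 4.2).
- The slow modes are counted by individual large observations. This gives the relaxation at finite $N$ uniformly in time, with a crossover at $t=\frac12\bar\chi\log^2N$ (Section 5).

All results are local: they concern the derivative of AM at the target.

## 2 The model

Fix $u^\star,v^\star\in\mathbb R^N$ of norm $\sqrt N$. The Gaussian targets of [1] have this norm up to a factor $1+o(1)$. Let $A_\mu,B_\mu\sim\mathcal N(0,I_N/N)$ be independent for $\mu=1,\dots,P$, and put

$$
h_\mu=A_\mu^{\mathsf T}u^\star,\quad k_\mu=B_\mu^{\mathsf T}v^\star,\quad y_\mu=h_\mu k_\mu,\quad r_\mu^2=h_\mu^2+k_\mu^2,\quad \tau_\mu=y_\mu^2/r_\mu^2 .
$$

Without subscripts, these letters refer to one pair $(h,k)$ of independent standard normal variables. We let $P/N\to\kappa\in(2,\infty)$, the whole range above the parameter count. "With high probability" (w.h.p.) means with probability tending to one.

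The objective is

$$
\mathcal L(u,v)=\sum_{\mu=1}^P\ell(A_\mu^{\mathsf T}u,B_\mu^{\mathsf T}v;y_\mu).
$$

We omit the ridge term of [1], which would move the fixed point away from the target.

A measurable loss is *consistent* if it is $C^2$ in $(a,b)$, convex in $a$ and in $b$ separately, and satisfies $\nabla_{a,b}\ell(a,b;y)=0$ whenever $ab=y$. The last condition makes the target a fixed point. Differentiating it along the hyperbola $ab=y$ shows that the Hessian at $(h,k)$ annihilates $(h,-k)$. Hence

$$
\nabla^2_{a,b}\ell(h,k;hk)=w(h,k)\begin{pmatrix}k^2&hk\\hk&h^2\end{pmatrix}
$$

for a *weight* $w(h,k)\ge0$. The square loss $\frac12(y-ab)^2$ has $w=1$.

## 3 Spectral analysis for alternating minimization

### 3.1 Alternating minimization near the target

For any weights $w_1,\dots,w_P\ge0$, define

$$
H_u=\sum_\mu w_\mu k_\mu^2A_\mu A_\mu^{\mathsf T},\quad H_v=\sum_\mu w_\mu h_\mu^2B_\mu B_\mu^{\mathsf T},\quad X=\sum_\mu w_\mu y_\mu A_\mu B_\mu^{\mathsf T}.
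$$

Call the weights *regular* if $H_u$ and $H_v$ are invertible. Suppose a consistent loss has regular weights $w_\mu=w(h_\mu,k_\mu)$. By convexity and the implicit function theorem, $\hat u^{t-1}\mapsto\hat u^t$ is then single-valued and $C^1$ near $u^\star$, with derivative

$$
J=H_u^{-1}XH_v^{-1}X^{\mathsf T}.
$$

The eigenvalues $1=\rho_0\ge\rho_1\ge\dots\ge\rho_{N-1}\ge0$ of $J$ are the squared singular values of $H_u^{-1/2}XH_v^{-1/2}$. The first comes from $Ju^\star=u^\star$ and reflects the scale ambiguity $(Cu^\star,v^\star/C)$. The *contraction factor* is $\rho_1$.

Let $\Pi$ be the orthogonal projection onto $u^{\star\perp}$, and set

$$
\mathcal E_N(t)=\frac1N\|\Pi J^t\|_F^2,\qquad \chi_N(t)=\frac1N\operatorname{tr}(\Pi J^tH_u^{-1}).
$$

The first quantity measures the error. For the initialization $u^0=m_0u^\star+\sqrt{1-m_0^2}\,u^{\rm n}$ of [1], with $u^{\rm n}$ standard Gaussian,

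$$
\mathcal E_N(t)=\mathbb E_{u^{\rm n}}\lim_{m_0\to1}\frac{\sin^2\angle(\hat u^t,u^\star)}{1-m_0^2},\qquad \lim_{t\to\infty}\mathcal E_N(t)^{1/2t}=\rho_1 .
$$

The second measures the response. Adding $-f^{\mathsf T}u$ to the objective in one $u$-update shifts the iterate $t$ steps later by $J^tH_u^{-1}f$, to first order. Thus $\chi_N(t)$ is the finite-size counterpart of the order parameter $\chi_u^{t',t'+t}$ of [1] in the recovered state.

When $\chi_N(t)$ has a limit $\chi(t)$, we define the *memory kernel* $\hat q$ by the stationary form of the corresponding saddle point equation of [1]:

$$
\hat q(0)\chi(t)=\delta_{t0}+\sum_{j=1}^t\hat q(j)\chi(t-j).\tag{2}
$$

### 3.2 Outline of the derivation

Let $C_\mu(u,v)=(A_\mu^{\mathsf T}u,B_\mu^{\mathsf T}v)\in\mathbb R^2$. For $s>0$, put

$$
V_\mu(s)=\begin{pmatrix}sk_\mu^2&-y_\mu\\-y_\mu&sh_\mu^2\end{pmatrix},\qquad
M(s)=\sum_\mu w_\mu C_\mu^{\mathsf T}V_\mu(s)C_\mu=\begin{pmatrix}sH_u&-X\\-X^{\mathsf T}&sH_v\end{pmatrix}.
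$$

For regular weights, $M(s)$ is congruent to a matrix with eigenvalues $s\pm\sqrt{\rho_j}$. Write $\operatorname{neg}$ for the number of negative eigenvalues, and set

$$
\mathcal V_0=u^{\star\perp}\times v^{\star\perp},\qquad \mathcal V=(u^\star,v^\star)^\perp=\mathcal V_0\oplus\mathbb R(u^\star,-v^\star).
$$

Since $\mathcal V$ has codimension one, for $0<s<1$ we have

$$
\operatorname{neg}M(s)|_{\mathcal V}-1\le\#\{j\ge1:\rho_j>s^2\}\le\operatorname{neg}M(s)|_{\mathcal V}.\tag{3}
$$

For such $s$, the matrix $V(s)\preceq V(1)$ has trace $sr^2$ and determinant $-(1-s^2)y^2$. Its eigenvalues $\nu_+$ and $-\nu_-$ therefore satisfy

$$
sr^2\le\nu_+\le r^2,\qquad \nu_-<\nu_+,\qquad (1-s^2)\tau\le\nu_-\le(1-s^2)\tau/s.\tag{4}
$$

The lower spectral edge of $M(s)$ is governed by the mean of $\operatorname{tr}[wV(I+wV)^{-1}]$, which can be maximized over $w$ separately for each sample. The maximizer satisfies $\operatorname{tr}[V(I+wV)^{-2}]=0$.

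The same identity yields the lower bound. Up to a constant, $(I+wV)^{-2}$ is the squared resolvent as seen from one sample. After a slight decrease of $s$, a single positive matrix therefore has negative inner product with all the summands of $M(s)$, apart from a few that we remove by passing to a subspace. No choice of weights can then make $M(s)$ positive.

For the square loss, (4) shows that a sample with large $\tau_\mu$ creates a negative direction even when $s$ is close to one. We count these directions.

## 4 Characterization of the relaxation of alternating minimization

### 4.1 The optimal loss

Put $s_\star=\sin(\pi/\kappa)$ and

$$
w^\star(h,k)=\frac{\sqrt{1+x^2}-x}{|hk|},\qquad x=\cot\Big(\frac\pi\kappa\Big)\frac{2|hk|}{h^2+k^2}.
$$

**Theorem 1.** *The infimum of $\rho_1$ over all regular weights converges in probability to $\sin^2(\pi/\kappa)$. More precisely:*

*(a) For $0<s<s_\star$ there is $\delta>0$ such that w.h.p., simultaneously for all regular weights, at least $\delta N$ of $\rho_1,\dots,\rho_{N-1}$ exceed $s^2$. Consequently $\mathcal E_N(t)\ge\delta s^{4t}$ for all $t$. For each fixed consistent loss there is also $\delta'>0$ such that w.h.p., if its weights are regular, $\chi_N(t)\ge\delta's^{2t}$ for all $t$.*

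*(b) The weights $w_\mu=w^\star(h_\mu,k_\mu)$ give $\rho_1\to\sin^2(\pi/\kappa)$ in probability.*

*(c) For $s_\star<s<1$ there are $f\in C_c^\infty(\mathbb R^2)$ and $K,C>0$, depending only on $s$ and $\kappa$, such that*

$$
\ell(a,b;y)=\tfrac12f(a,b)^2(ab-y)^2+K(ab-y)^4\tag{5}
$$

*is consistent and convex in $y$. W.h.p. its weights are regular, $\rho_1\le s^2$, and $\chi_N(t)\le Cs^{2t}$ and $\mathcal E_N(t)\le Cs^{4t}$ for all $t$.*

The proof is in Appendix B. In (a) the weights may depend on all the data and on the target. In (c) the loss is a fixed function that uses neither.

The optimal factor equals $3/4$, $1/2$ and $1/4$ at $\kappa=3$, $4$ and $6$. It tends to one as $\kappa\downarrow2$, where $w^\star$ tends to $1/|y|$.

**Relation to the online setup.** For large $\kappa$ the optimal factor is asymptotic to $\pi^2/\kappa^2$. A well-chosen loss on one reused batch thus contracts faster, by a factor of order $\kappa$, than the square loss with a fresh batch at every step [3]. The large weights go to samples with $|h|\ll|k|$ or $|k|\ll|h|$. To first order, each of these measures only one of the two unknown vectors.

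### 4.2 Impossible exponential forgetting with the square loss

Let $\bar\chi$ be the unique positive solution of

$$
\kappa\,\mathbb E\,\frac{\bar\chi r^2}{1+\bar\chi r^2}=2.
$$

**Theorem 2.** *For the square loss, $\chi_N(t)$ converges in probability to a constant $\chi(t)$ for every $t$. For $s\ge1$, the sum $g=\sum_{t\ge0}s^{-2t-1}\chi(t)$ is the unique positive solution of*

$$
\kappa\,\mathbb E\,\frac{gsr^2+2g^2(s^2-1)y^2}{1+gsr^2+g^2(s^2-1)y^2}=2.\tag{6}
$$

*In particular $\sum_t\chi(t)=\bar\chi$. The kernel $\hat q$ is positive, and*

$$
\lim_{t\to\infty}\frac{\log\chi(t)}{\sqrt t}=\lim_{t\to\infty}\frac{\log\hat q(t)}{\sqrt t}=-\sqrt{\frac8{\bar\chi}}.
$$

The proof is in Appendix C. The residual memory is summable, but it decays more slowly than every exponential, however large $\kappa$ is. The following criterion identifies the cause.

**Proposition 1.** *Suppose $w(h,k)=w(k,h)>0$. If $w\tau$ is essentially bounded, there is $s<1$ with $\rho_1\le s^2$ w.h.p. Otherwise, for every $s<1$, w.h.p. a positive fraction of the $\rho_j$ exceed $s^2$.*

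Since $\tau\le|y|/2$, the loss $(y-ab)^2/(1+|y|)$ restores a spectral gap for every $\kappa>2$. Its updates are still linear least squares problems.

## 5 Finite-size effects

At finite $N$ the stretched exponential ends when the sample runs out of large observations. Define

$$
\Psi_N(t)=\min_{0<z\le\log N}\Big(z+\frac{2t}{\bar\chi z}\Big)=
\begin{cases}\sqrt{8t/\bar\chi},&0<t\le\frac12\bar\chi\log^2N,\\[2pt] \log N+\dfrac{2t}{\bar\chi\log N},&t>\frac12\bar\chi\log^2N.\end{cases}
$$

**Theorem 3.** *Consider the square loss and fix $\eta\in(0,1)$.*

*(a) There is $x_0$ such that w.h.p., for all $x\ge x_0$,*

$$
\#\{\mu:(1-\eta)\bar\chi\tau_\mu>x\}-1\le\#\Big\{j\ge1:\frac1{1-\rho_j}>x\Big\}\le\#\{\mu:(1+\eta)\bar\chi\tau_\mu>x\}.
$$

*(b) $(1-\rho_1)\log N\to2/\bar\chi$ in probability.*

*(c) There is $t_0$ such that w.h.p., for all $t\ge t_0$,*

$$
|\log\chi_N(t)+\Psi_N(t)|\le\eta\Psi_N(t),\qquad |\log\mathcal E_N(t)+\Psi_N(2t)|\le\eta\Psi_N(2t).
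$$

The proof is in Appendix C. A sample with large $|h_\mu|$ and $|k_\mu|$ pins its pair of fitted values to the hyperbola $ab=y_\mu$. AM changes one of the two at a time, so it moves along the hyperbola in small steps and needs about $\bar\chi\tau_\mu$ iterations.

By (c), reducing the squared error by a small factor $\varepsilon\ge N^{-2}$ takes asymptotically $\frac{\bar\chi}{16}\log^2(1/\varepsilon)$ iterations. For the loss (5), $O(\log(1/\varepsilon))$ iterations suffice.

This is compatible with the short memory seen in [1]. At $\kappa=6$ one has $\bar\chi\approx0.34$, so the leading exponent of the kernel is about $-4.8\sqrt t$. At $N=16000$ the leading term of the longest relaxation time is below two iterations, and lower-order terms need not be negligible.

## 6 Conclusion and discussion

The choice of loss decides whether the residual memory of AM decays exponentially. The best possible factor is $\sin^2(\pi/\kappa)$, while the square loss has no spectral gap in the proportional limit.

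Our analysis takes $m_0\to1$ before $N\to\infty$, and assumes no noise and no ridge term. It does not determine the basin of attraction of (5), or the algorithmic critical points at fixed $m_0<1$ suggested in [1]. The lower bound concerns a single objective, used in both half steps and at all times. Schemes with momentum or changing objectives are not covered.

## Appendix A: Spectral estimates

We use three standard results.

**(F1) Extreme singular values [17].** Consider an $m\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Outside an event of probability $2e^{-nt^2/2}$, its norm is at most $1+\sqrt{m/n}+t$ and, if $m\le n$, its $m$ singular values are at least $1-\sqrt{m/n}-t$.

**(F2) Hanson–Wright inequality [18].** If $x\sim\mathcal N(0,I_d/n)$ with $d\le2n$, and $\|G\|\le L$, then $\mathbb P(|x^{\mathsf T}Gx-\operatorname{tr}G/n|>\varepsilon)\le2e^{-cn}$, where $c=c(\varepsilon/L)>0$.

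**(F3) Gordon's inequality [19, 20].** Let $\mathsf X_{ij},\mathsf Y_{ij}$ be centered Gaussian processes with continuous paths on a product of compact sets. Suppose $\mathbb E\mathsf X_{ij}\mathsf X_{i'j'}\ge\mathbb E\mathsf Y_{ij}\mathsf Y_{i'j'}$, with equality when $i=i'$. Then, for continuous deterministic $\psi$,

$$
\mathbb P\big(\min_i\max_j(\mathsf X+\psi)\le0\big)\le\mathbb P\big(\min_i\max_j(\mathsf Y+\psi)\le0\big).
$$

### A.1 The lower edge

We work with a general ensemble. For $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^n$, let $C_\mu x=((\mathsf A_1x_1)_\mu,(\mathsf A_2x_2)_\mu)$. Here $\mathsf A_1,\mathsf A_2$ are $P\times n$ matrices with independent $\mathcal N(0,1/n)$ entries, and $P/n\to\kappa$.

Let $(W_\mu,e_\mu)$ be i.i.d. and independent of these matrices. The matrix $W$ is symmetric and $2\times2$, and its law is invariant under exchanging the two coordinates. The vector $e\in\mathbb R^2$ is square integrable.

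Call $g>0$ *allowed* if $I+gW\succeq cI$ almost surely for some constant $c>0$. The allowed values form an open interval starting at zero. For them, $R=W(I+gW)^{-1}$ is bounded, and we put

$$
\zeta(g)=-\frac1g+\frac\kappa2\mathbb E\operatorname{tr}R,\qquad \beta(g)=\frac\kappa2\mathbb E\,e^{\mathsf T}Re.
$$

**Lemma 1.** *Let $g$ be allowed and $\varepsilon>0$. W.h.p., for all $x\in\mathbb R^{2n}$ and $\alpha\in\mathbb R$, the vectors $z_\mu=C_\mu x+\alpha e_\mu/\sqrt{2n}$ satisfy*

$$
\sum_\mu z_\mu^{\mathsf T}W_\mu z_\mu\ge(\zeta(g)-\varepsilon)\|x\|^2+(\beta(g)-\varepsilon)\alpha^2.\tag{7}
$$

*If we restrict to $\alpha=0$, the failure probability is exponentially small in $n$.*

Take $n=N-1$, $W=wV(s)$ and $e=(h,-k)$, with $w$ symmetric in its arguments. Then the left side of (7) is the quadratic form of $M(s)|_{\mathcal V}$, up to the factor $n/N$.

*Proof.* Condition on all $(W_\mu,e_\mu)$. Let $\mathcal K$ be the closed set of triples $(x,\alpha,z)$, with $z\in\mathbb R^{2P}$ now free, for which $\|x\|^2+\alpha^2=1$ and (7) holds with "$\le$". Write $z^i,e^i\in\mathbb R^P$ for the vectors of $i$-th coordinates. For unit $\theta=(\theta_1,\theta_2)\in\mathbb R^{2P}$, define

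$$
\mathsf X=\sum_{i=1}^2\Big(\theta_i^{\mathsf T}\mathsf A_ix_i+\frac{\omega_i\|\theta_i\|\|x_i\|}{\sqrt n}\Big),\qquad
\mathsf Y=\sum_{i=1}^2\frac{\|x_i\|\eta_i^{\mathsf T}\theta_i+\|\theta_i\|\gamma_i^{\mathsf T}x_i}{\sqrt n},
$$

and $\psi=\sum_i\theta_i^{\mathsf T}(\alpha e^i/\sqrt{2n}-z^i)$. The variables $\omega_i,\eta_i,\gamma_i$ are independent standard Gaussians of dimensions $1,P,n$. The difference of covariances is

$$
\frac1n\sum_i\big(\|x_i\|\|x_i'\|-x_i^{\mathsf T}x_i'\big)\big(\|\theta_i\|\|\theta_i'\|-\theta_i^{\mathsf T}\theta_i'\big),
$$

so (F3) applies on compact subsets of $\mathcal K$.

If some point of such a subset has $z_\mu=C_\mu x+\alpha e_\mu/\sqrt{2n}$ for all $\mu$, and $\omega_1,\omega_2\le0$, then $\min\max(\mathsf X+\psi)\le0$. In $\mathsf Y+\psi$, maximize over $\theta$ supported on one block at a time. Exhausting $\mathcal K$ by compact sets, we find that the failure probability is at most four times the probability that some point of $\mathcal K$ satisfies

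$$
\|z^i-\xi^i\|\le\frac{\|\gamma_i\|\|x_i\|}{\sqrt n},\qquad \xi^i:=\frac{\|x_i\|\eta_i}{\sqrt n}+\frac{\alpha e^i}{\sqrt{2n}}\qquad(i=1,2).\tag{8}
$$

Completing the square gives $z_\mu^{\mathsf T}W_\mu z_\mu\ge\xi_\mu^{\mathsf T}R_\mu\xi_\mu-\|z_\mu-\xi_\mu\|^2/g$. The sum $\sum_\mu\xi_\mu^{\mathsf T}R_\mu\xi_\mu$ is a quadratic form in $(\|x_1\|,\|x_2\|,\alpha)$. By the law of large numbers, its matrix converges to $\operatorname{diag}(\kappa\mathbb ER_{11},\kappa\mathbb ER_{22},\beta)$, and the first two entries are equal by symmetry. Also $\|\gamma_i\|^2/n\to1$. Hence w.h.p. no point of $\mathcal K$ satisfies (8).

For $\alpha=0$ all the summands are subexponential, and Bernstein's inequality gives the last assertion. ∎

### A.2 The resolvent

Let $M=\sum_\mu C_\mu^{\mathsf T}W_\mu C_\mu$. The next proof is a block version of the usual leave-one-out argument [21].

**Lemma 2.** *Suppose that $\mathbb E\|W\|<\infty$, $g$ is allowed and $\zeta'(g)>0$. W.h.p. $G=(M-\zeta(g))^{-1}$ is positive definite with bounded norm. The trace of each of its two diagonal blocks, divided by $n$, converges in probability to $g$. Moreover,*

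$$
\max_\mu\big\|C_\mu G^2C_\mu^{\mathsf T}-\zeta'(g)^{-1}(I+gW_\mu)^{-2}\big\|\to0\quad\text{in probability}.\tag{9}
$$

*Proof.* The function $g^2\zeta'(g)=1-\frac\kappa2\mathbb E\operatorname{tr}(gR)^2$ is continuous and nonincreasing. So there is an allowed $g_1>g$ with $\zeta'>0$ on $(0,g_1]$. Put $z_0=\zeta(g)$ and $3\delta=\zeta(g_1)-z_0$. Let $M^{(\mu)}$ omit sample $\mu$. By Lemma 1 and a union bound, w.h.p. $M$ and all $M^{(\mu)}$ are at least $z_0+2\delta$.

Let $\gamma_1(z),\gamma_2(z)$ be the normalized block traces of $G(z)=(M-z)^{-1}$. For nonreal $z$ they have equal means, by symmetry. Resampling one sample changes them by $O(1/(n|\operatorname{Im}z|))$, so their variances tend to zero by the Efron–Stein inequality.

The mean spectral measures of $M$ have bounded first absolute moments. Pass to a subsequence along which they converge, and let $\gamma$ be the Stieltjes transform of the limit. Then $\gamma_i(z)\to\gamma(z)$ in probability for nonreal $z$. The lower bound on $M$ extends this to real $z\le z_0+\delta$. On that half-line $\gamma$ is positive and continuous, and it tends to zero at $-\infty$.

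Fix such a real $z$, and put $\Gamma_\mu=C_\mu G^{(\mu)}(z)C_\mu^{\mathsf T}$, where $G^{(\mu)}$ is the resolvent of $M^{(\mu)}$. Removing one sample changes the normalized block traces by $O(1/n)$. Hence (F2) gives $\max_\mu\|\Gamma_\mu-\gamma(z)I\|\to0$. The resolvent identity gives

$$
C_\mu G(z)=(I+\Gamma_\mu W_\mu)^{-1}C_\mu G^{(\mu)}(z),\tag{10}
$$

and therefore

$$
2n+z\operatorname{tr}G(z)=\operatorname{tr}MG(z)=\sum_\mu\operatorname{tr}\big[I-(I+\Gamma_\mu W_\mu)^{-1}\big].
$$

If $\gamma(z)\le g_1$, then $(I+\Gamma_\mu W_\mu)^{-1}=(\Gamma_\mu^{-1}+W_\mu)^{-1}\Gamma_\mu^{-1}$ is uniformly close to $(I+\gamma(z)W_\mu)^{-1}$. The last display then yields $z=\zeta(\gamma(z))$.

In particular, $\gamma$ never equals $g_1$ on the half-line. By continuity it stays below $g_1$, so $\gamma=\zeta^{-1}$ there. Thus $\gamma(z_0)=g$ and $\gamma'(z_0)=1/\zeta'(g)$, whatever the subsequence.

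The functions $\gamma_i$ are convex below the spectrum, so $\gamma_i'(z_0)\to\gamma'(z_0)$. These derivatives are the normalized block traces of $G^2$. Applying (F2) to $G^{(\mu)}(z_0)^2$ and using (10) proves (9). ∎

### A.3 From eigenvalues to response and error

Return to the model, and put

$$
\phi_N(t)=\frac1N\sum_{j\ge1}\rho_j^t,\qquad D_m=\Big(\frac1N\operatorname{tr}H_u^m\Big)^{1/m}.
$$

**Lemma 3.** *For regular weights, $\mathcal E_N(t)\ge\phi_N(2t)$. If $M(1)|_{\mathcal V}\succeq2c>0$, then $H_u,H_v\succeq c$, and for every integer $m\ge1$,*

$$
D_m^{-1}\phi_N(t)^{1+1/m}\le\chi_N(t)\le c^{-1}\phi_N(t),\qquad \mathcal E_N(t)\le c^{-1}D_m\phi_N(2t)^{1-1/m}.
$$

*Proof.* The matrix $\Pi J^t=\Pi J^t\Pi$ has eigenvalues $0,\rho_1^t,\dots,\rho_{N-1}^t$. Schur's inequality gives the first claim.

The form $M(1)$ annihilates $(u^\star,v^\star)$, and the projection of $(u,0)$ onto $\mathcal V$ has squared norm at least $\|u\|^2/2$. Hence $H_u\succeq c$, and likewise $H_v\succeq c$.

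Choose $H_u$-orthonormal eigenvectors $\psi_j$ of $J$, with $\psi_0\propto u^\star$. Since $J^t=\sum_j\rho_j^t\psi_j(H_u\psi_j)^{\mathsf T}$,

$$
\chi_N(t)=\frac1N\sum_{j\ge1}\rho_j^t\|\Pi\psi_j\|^2,\qquad \mathcal E_N(t)\le\frac1{cN}\sum_{j\ge1}\rho_j^{2t}\|H_u\psi_j\|^2.\tag{11}
$$

We have $\|\psi_j\|^2\le1/c$. For $j\ge1$ the vector $H_u\psi_j$ is orthogonal to $u^\star$, so $1\le\|\Pi\psi_j\|\|H_u\psi_j\|$. Jensen's inequality in the orthonormal basis $H_u^{1/2}\psi_j$ gives $\sum_j\|H_u\psi_j\|^{2m}\le\operatorname{tr}H_u^m$. The remaining claims now follow from (11) and Hölder's inequality. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 1

### B.1 The single-sample computation

For $0<s<1$, put $\bar s=\sqrt{1-s^2}$, $e=(h,-k)$, and

$$
p=\frac{2\bar s|y|}{\sqrt{s^2r^4+4\bar s^2y^2}},\qquad w_s=\frac{sr^2}{2\bar s^2y^2}\,\frac p{1+p},\qquad T_s=(I+w_sV(s))^{-1}.
$$

Then $w_{s_\star}=w^\star/\cos(\pi/\kappa)$. Multiplying all weights by a constant does not change $J$.

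**Lemma 4.** *Almost surely, $0\prec T_s\preceq2I$, $\operatorname{tr}T_s^2\ge1$ and $\operatorname{tr}[V(s)T_s^2]=0$. Moreover,*

$$
\mathbb E\operatorname{tr}(I-T_s)=\mathbb E\operatorname{tr}(I-T_s)^2=\mathbb E\,e^{\mathsf T}(I-T_s)e=\frac2\pi\arcsin s.\tag{12}
$$

*Proof.* Let $\sigma_\pm=\sqrt{\nu_\pm}$. Then $\sigma_+^2-\sigma_-^2=sr^2$ and $\sigma_+\sigma_-=\bar s|y|$, so

$$
p=\frac{2\sigma_+\sigma_-}{\sigma_+^2+\sigma_-^2},\qquad w_s=\frac{\sigma_+-\sigma_-}{\sigma_+\sigma_-(\sigma_++\sigma_-)}.
$$

On the eigenvector of $V(s)$ with eigenvalue $\pm\sigma_\pm^2$, the matrix $T_s$ has eigenvalue $\sigma_\mp(\sigma_++\sigma_-)/(\sigma_+^2+\sigma_-^2)$. It follows that

$$
\operatorname{tr}[V(s)T_s^2]=0,\qquad \operatorname{tr}T_s=\operatorname{tr}T_s^2=1+p,\qquad \det T_s=\tfrac12p(1+p).
$$

This proves the pointwise claims, and shows that both traces in (12) equal $1-p$.

For $2\times2$ matrices, $I-T_s=\det T_s\,[w_sV(s)+w_s^2\det V(s)\,I]$. Also $e^{\mathsf T}V(s)e=2(1+s)y^2$ and $w_s^2\det V(s)=-(1-p)/(1+p)$. Therefore

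$$
e^{\mathsf T}(I-T_s)e=\frac{r^2}2\Big(\frac{p^2}{1-s}-p\Big).
$$

The ratio $2|y|/r^2$ is independent of $r$ and distributed as $\sin\varphi$, with $\varphi$ uniform on $[0,\pi]$. Hence

$$
\mathbb Ep=\frac1\pi\int_0^\pi\frac{\bar s\sin\varphi\,d\varphi}{\sqrt{1-\bar s^2\cos^2\varphi}}=1-\frac2\pi\arcsin s,\qquad
\mathbb Ep^2=1-\frac1\pi\int_0^\pi\frac{s^2\,d\varphi}{s^2+\bar s^2\sin^2\varphi}=1-s.
$$

Together with $\mathbb Er^2=2$, this gives (12). ∎

### B.2 Attaining the rate: parts (b) and (c)

Fix $s\in(s_\star,1)$, and take $W=w_{s_\star}V(s)$ and $g=1$. Since $V(s)\succ V(s_\star)$ almost surely, we have $I+W\succeq\frac12I$ and $R\succ I-T_{s_\star}$. By (12),

$$
\zeta(1)>-1+\frac\kappa\pi\arcsin s_\star=0,\qquad\beta(1)>0.
$$

Lemma 1 gives $M(s)|_{\mathcal V}\succ0$ w.h.p., and (3) gives $\rho_1\le s^2$. Together with part (a), proved below, this establishes (b).

For (c), let $\vartheta:\mathbb R^2\to[0,1]$ be smooth, symmetric in its arguments, and compactly supported away from the coordinate axes. Put $f=\vartheta\sqrt{w_{s_\star}}$. For $W=f^2V(s)$ we still have $I+W\succeq\frac12I$. By dominated convergence, $\zeta(1)$ and $\beta(1)$ stay positive if $\vartheta=1$ on a large enough compact subset of $\{hk\ne0\}$.

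Thus w.h.p. $M(1)|_{\mathcal V}\succeq M(s)|_{\mathcal V}\succeq2c$ for some $c>0$. Since $f^2k^2$ is bounded, (F1) bounds $\|H_u\|$. The stated estimates follow from (3) and Lemma 3, with $m\to\infty$.

It remains to check the loss (5). It is convex in $y$, its gradient vanishes on $ab=y$, and its weight is $f^2$. Writing $d=ab-y$,

$$
\partial_a^2\ell=(fb+2d\,\partial_af)^2+\big(f\partial_a^2f-3(\partial_af)^2+12Kb^2\big)d^2.
$$

This is nonnegative for large $K$, because $|b|$ is bounded below on the support of $f$. The same argument applies to $\partial_b^2\ell$. ∎

### B.3 The lower bound: part (a)

**A certificate independent of the weights.** Fix $s<s_1<s_\star$ and a small $\varepsilon>0$. Call a sample *good* if $\min(h^2,k^2)\ge\varepsilon r^2$, and *bad* otherwise. Let $\mathcal U$ be the space of $x\in\mathcal V_0$ such that $C_\mu x=0$ for all bad $\mu$.

Condition on the indices and values of the bad samples. Then $\mathcal U$ is a product of two spaces of dimension $n=N-1-\#\{\text{bad samples}\}$. Restrict the good $C_\mu$ to $\mathcal U$ and multiply them by $\sqrt{N/n}$. They form the ensemble of Appendix A.1, with a ratio $\kappa_\varepsilon$ that tends to $\kappa$ as $\varepsilon\to0$. We use this normalization in the next two paragraphs and the counting step.

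Take $W=w_{s_1}V(s_1)$, which is bounded on good samples. By (12), as $\varepsilon\to0$,

$$
\zeta'(1)=1-\frac{\kappa_\varepsilon}2\mathbb E[\operatorname{tr}(I-T_{s_1})^2\mid\text{good}]\longrightarrow1-\frac\kappa\pi\arcsin s_1>0.
$$

Fix $\varepsilon$ so that $\zeta'(1)>0$, and let $Z=G^2$ be given by Lemma 2 with $g=1$.

Put $U_\mu=V_\mu(s)/r_\mu^2$. By Lemma 4, a good sample satisfies

$$
\operatorname{tr}(UT_{s_1}^2)=-\frac{s_1-s}{r^2}\operatorname{tr}[\operatorname{diag}(k^2,h^2)T_{s_1}^2]\le-(s_1-s)\varepsilon.
$$

There are therefore constants $c,\Lambda,\delta_1>0$ such that the following hold w.h.p., with $\mu$ ranging over good samples and $x$ over $\mathcal U$.

1. We have $0\preceq Z\preceq\Lambda I$, and $\operatorname{tr}(ZC_\mu^{\mathsf T}U_\mu C_\mu)\le-c$ for every $\mu$. This follows from (9).
2. We have $\|U_\mu\|\le1$, and there is a unit vector $d_\mu$ with $d_\mu^{\mathsf T}U_\mu d_\mu\le-c$. This follows from (4).
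3. We have $\sum_\mu\|C_\mu x\|^2\le\Lambda\|x\|^2$. For every set of at most $m=\lfloor\delta_1n\rfloor$ samples, any equations $C_\mu x=z_\mu$ on that set are solvable, and the minimum-norm solution has $\|x\|^2\le4\|z\|^2$. This follows from (F1) and a union bound over the sets.

**Counting negative directions.** Take any regular weights. Order the good samples so that $\omega_\mu=w_\mu r_\mu^2$ is nonincreasing. Regularity requires at least $N$ positive weights in total, so $\omega_m>0$. Up to a positive factor, $M(s)|_{\mathcal U}$ equals

$$
Q=\sum_\mu\omega_\mu C_\mu^{\mathsf T}U_\mu C_\mu.
$$

Choose $l=\lfloor\delta_2n\rfloor$, with $\delta_2>0$ so small that $24l\Lambda^3<c^2(m-l)$. We show that $\operatorname{neg}Q\ge l$.

Suppose first that $c\omega_l>4\Lambda\omega_m$. Given $\theta\in\mathbb R^l\setminus\{0\}$, let $x$ be the minimum-norm solution of $C_\mu x=\theta_\mu d_\mu$ for $\mu\le l$ and $C_\mu x=0$ for $l<\mu\le m$. Then

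$$
x^{\mathsf T}Qx\le(-c\omega_l+4\Lambda\omega_m)\|\theta\|^2<0.\tag{13}
$$

Since $x$ is linear in $\theta$, this gives $l$ negative directions.

Suppose instead that $c\omega_l\le4\Lambda\omega_m$ and $\operatorname{neg}Q<l$. There is then a subspace of codimension at most $3l$ on which $Q$ is nonnegative and $C_1,\dots,C_l$ vanish. Let $\Pi'$ project onto it, and let $Q'$ be the part of $Q$ with $\mu>l$. The matrix $Z-\Pi'Z\Pi'$ has nuclear norm at most $6l\Lambda$, and $\|Q'\|\le\Lambda\omega_l$. Consequently

$$
0\le\operatorname{tr}(\Pi'Z\Pi'Q')\le\operatorname{tr}(ZQ')+6l\Lambda^2\omega_l\le\omega_m\Big[-c(m-l)+\frac{24l\Lambda^3}c\Big]<0,
$$

a contradiction.

By (3), at least $l-1\ge\delta N$ of the $\rho_j$ with $j\ge1$ exceed $s^2$. Lemma 3 gives the bound on $\mathcal E_N$.

**The response of a fixed loss.** W.h.p., all but $\delta N/2$ of the numbers $w_\mu k_\mu^2$ are below a large constant. By (F1), $H_u$ then has at most $\delta N/2$ eigenvalues above some constant $L$.

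Consider the span of the vectors $H_u^{1/2}\psi_j$ with $j\ge1$ and $\rho_j>s^2$. Intersect it with the spectral subspace $\{H_u\le L\}$ and with the hyperplane $\{x:H_u^{-1/2}x\perp u^\star\}$. The intersection has dimension at least $\delta N/2-1$, and on it $\|\Pi H_u^{-1/2}x\|^2\ge\|x\|^2/L$. The identity in (11), valid for all regular weights, gives $\chi_N(t)\ge s^{2t}(\delta/2-1/N)/L$. ∎

### B.4 Proof of Proposition 1

Suppose $w\tau$ is bounded. For $W=wV(1)$ we have $\beta(g)>0$ and

$$
g\zeta(g)=\frac\kappa2\mathbb E\frac{gwr^2}{1+gwr^2}-1,
$$

which is positive for large $g$ because $\kappa>2$. Fix such a $g$. By (4), $I+gwV(s)\succeq\frac12I$ for $s$ close to one. By dominated convergence, $\zeta(g)$ and $\beta(g)$ remain positive for $W=wV(s)$. Lemma 1 and (3) give $\rho_1\le s^2$.

Suppose $w\tau$ is unbounded, and fix $s<1$. Property 3 above also holds, with suitable constants, for all samples on $\mathcal V_0$. Choose $L$ so that w.h.p. $I=\{\mu:w_\mu r_\mu^2>L\}$ has at most $m$ elements. The subset

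$$
I_0=\{\mu\in I:(1-s^2)w_\mu\tau_\mu>4\Lambda L\}
$$

has positive density. Prescribe multiples of the negative eigenvectors of $V_\mu(s)$ on $I_0$, and zero on $I\setminus I_0$. As in (13), this gives $|I_0|$ negative directions, and (3) concludes the proof. ∎

## Appendix C: Proofs of Theorems 2 and 3

Throughout, $w=1$. For $W=V(1)$ we have $\beta>0$ and

$$
\zeta(g)=\frac1g\Big(\frac\kappa2\mathbb E\frac{gr^2}{1+gr^2}-1\Big).
$$

Thus $\zeta(\bar\chi)=0$, $\zeta'(\bar\chi)>0$ and $\zeta(2\bar\chi)>0$. By Lemma 1, the hypothesis of Lemma 3 holds w.h.p.

Let $A$ have rows $A_\mu^{\mathsf T}$. Since $\operatorname{tr}H_u^m\le\|A\|^{2m}\sum_\mu k_\mu^{2m}$, each $D_m$ is bounded w.h.p.

### C.1 Counting slow modes: Theorem 3(a)

Let $S=\{\mu:\tau_\mu>L\}$. Let $M^\circ(s)$ be the part of $M(s)|_{\mathcal V}$ coming from samples outside $S$. It corresponds to $W=V(s)\mathbf 1\{\tau\le L\}$.

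By (4), $2\bar\chi$ is allowed for this $W$ when $s\le1$ is close to one. As $s\uparrow1$ and then $L\to\infty$, the functions $\zeta,\zeta',\beta$ converge to those of $V(1)$, locally uniformly on $(0,2\bar\chi]$.

Apply Lemma 1 at $2\bar\chi$, and Lemma 2 at the zero of $\zeta$ near $\bar\chi$. We obtain $c_0>0$, independent of $L$, with the following property. For every large $L$ there is $s_0<1$ such that w.h.p., for $s\in\{s_0,1\}$:

- $M^\circ(s)\succeq c_0$;
- the normalized traces of $M^\circ(s)^{-1}$ over the two factors of $\mathcal V_0$ are within $\eta\bar\chi/8$ of $\bar\chi$.

For the second statement, passing from $\mathcal V_0$ to $\mathcal V$ changes the inverse by a bounded matrix of rank one.

Let $C_S$ stack the maps $C_\mu|_{\mathcal V}$ for $\mu\in S$, and put $\Gamma(s)=C_SM^\circ(s)^{-1}C_S^{\mathsf T}$. We claim that, for large $L$, w.h.p.

$$
\|\Gamma(s)-\bar\chi I\|\le\eta\bar\chi/2\qquad\text{for all }s\in[s_0,1].\tag{14}
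$$

By monotonicity in $s$, it suffices to treat the endpoints. Condition on all $(h_\mu,k_\mu)$ and on the samples outside $S$. For a unit vector $\theta=(\theta_1,\theta_2)\in\mathbb R^{2|S|}$, the $\mathcal V_0$-component of $C_S^{\mathsf T}\theta$ is Gaussian with covariance $\operatorname{diag}(\|\theta_1\|^2I,\|\theta_2\|^2I)/N$. The remaining component has squared norm at most $\sum_{\mu\in S}r_\mu^2/(2N)$, which w.h.p. is as small as we wish for large $L$.

By (F2), $|\theta^{\mathsf T}\Gamma\theta-\bar\chi|\le\eta\bar\chi/4$ outside an event of probability $2e^{-c_1N}$, where $c_1$ does not depend on $L$. A $\frac14$-net of the sphere has at most $9^{2|S|}$ points, and $|S|/N\to\kappa\mathbb P(\tau>L)$. For large $L$, a union bound over the net proves (14).

Now decompose $\mathcal V$ into $\ker C_S$ and its $M^\circ$-orthogonal complement. These spaces are also orthogonal for $M(s)$, which is positive on the first. On the second, in the coordinates $z=C_Sx$, the form $M^\circ$ has matrix $\Gamma^{-1}$. Therefore

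$$
\operatorname{neg}M(s)|_{\mathcal V}=\operatorname{neg}\Big(\Gamma(s)^{-1}+\bigoplus_{\mu\in S}V_\mu(s)\Big).
$$

By (14), this lies between the two counts $\#\{\mu\in S:(1\mp\eta/2)\bar\chi\nu_{-,\mu}>1\}$.

Set $x=1/(1-s^2)$, so that (4) reads $\tau_\mu/x\le\nu_{-,\mu}\le\tau_\mu/(sx)$. Choose $x_0\ge\bar\chi L$ so large that $x\ge x_0$ implies $s\ge s_0$ and $(1+\eta/2)/s\le1+\eta$. Then (3) gives the claim. ∎

### C.2 The relaxation profile: Theorem 3(b) and (c)

In polar coordinates, $4\tau=(r\sin2\varphi)^2$ with $\varphi$ uniform on the circle. So $4\tau$ is the square of a standard normal variable. In particular $\mathbb P(2\tau>z)\le e^{-z}$, and $\mathbb P(2\tau>z)=e^{-(1+o(1))z}$ as $z\to\infty$.

Fix a small $\eta'>0$ and consider the binomial counts $\#\{\mu:2\tau_\mu>z\}$ at positive integers $z$. By Chebyshev's inequality and a union bound, w.h.p. they are within a factor two of their means for all $z\le(1-\eta')\log N$. By Markov's inequality and a union bound, w.h.p. they are at most $Ne^{-(1-\eta')z}$ for all larger $z$.

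Put

$$
z_j=\frac2{\bar\chi(1-\rho_j)},\qquad F(z)=\frac1N\#\{j\ge1:z_j>z\}.
$$

Combine the preceding bounds with part (a), both with tolerances much smaller than $\eta$, and use monotonicity between integers. We obtain $z_0$ such that w.h.p.

$$
\begin{aligned}
F(z)&\le e^{-(1-\eta)z}&&(z\ge z_0),\\
F(z)&\ge e^{-(1+\eta)z}&&(z_0\le z\le(1-\eta)\log N).
\end{aligned}\tag{15}
$$

Since $F$ takes values in $\mathbb Z/N$, it follows that $(1-\eta)\log N\le z_1\le\log N/(1-\eta)$. This proves (b).

For (c), the minimizer defining $\Psi_N(t)$ is $z(t)=\min(\sqrt{2t/\bar\chi},\log N)$. It is large when $t$ and $N$ are large. Taking $z=(1-\eta)z(t)$ in (15), with $\eta$ small, gives

$$
\phi_N(t)\ge F(z)\Big(1-\frac2{\bar\chi z}\Big)^t\ge e^{-(1+O(\eta))\Psi_N(t)}.
$$

Conversely, $(1-\eta)z_j\le\log N$ for every $j\ge1$. Using this value in the definition of $\Psi_N$ gives

$$
(1-\eta)\Psi_N(t)\le(1-\eta)^2z_j+\frac{2t}{\bar\chi z_j}.
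$$

Since $\rho_j^t\le e^{-2t/(\bar\chi z_j)}$, the first line of (15) yields

$$
\phi_N(t)\le e^{-(1-\eta)\Psi_N(t)}\,\frac1N\sum_{j\ge1}e^{(1-\eta)^2z_j}\le C_\eta e^{-(1-\eta)\Psi_N(t)}.
$$

Apply Lemma 3 with a large fixed $m$. The constant factors are negligible because $\Psi_N(t)\ge z(t)$. As $\eta$ was arbitrary, (c) follows. ∎

### C.3 The response and the memory kernel: Theorem 2

**The response.** For $s>1$, w.h.p. $M(s)\succeq(s-1)c$ on the whole space. By the Schur complement formula, the upper left block of $M(s)^{-1}$ is $\sum_{t\ge0}s^{-2t-1}J^tH_u^{-1}$. Inserting $\Pi$, or restricting $M(s)$ to $\mathcal V_0$ before inverting, changes its normalized trace by $O(1/N)$.

For $W=V(s)\succ0$, the function $g\zeta(g)$ increases from $-1$ to $\kappa-1$, with positive derivative. Its unique zero is the solution $g(s)$ of (6), and $\zeta'>0$ there. Lemma 2 gives

$$
\int_0^1\frac s{s^2-x}\,d\Sigma_N(x)\to g(s),\qquad \Sigma_N=\frac1N\sum_{j\ge1}\|\Pi\psi_j\|^2\delta_{\rho_j}.
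$$

The measures $\Sigma_N$ have bounded mass w.h.p., and these transforms determine a finite measure on $[0,1]$. Hence $\Sigma_N$ converges weakly in probability to a deterministic $\Sigma$, and $\chi_N(t)\to\chi(t)=\int x^t\,d\Sigma$.

Letting $s\downarrow1$ gives (6) at $s=1$. Letting $N\to\infty$ at fixed $t$ in Theorem 3(c) gives the asymptotics of $\chi(t)$.

**The kernel.** Put $a(t)=\chi(t)/\chi(0)$ and $b(t)=\hat q(t)/\hat q(0)$. For $t\ge1$, equation (2) reads

$$
a(t)=\sum_{j=1}^tb(j)a(t-j).\tag{16}
$$

We first show that $b$ is a moment sequence, a fact that goes back to Kaluza [22]. On $L^2(\Sigma/\chi(0))$, let $\mathsf K$ be multiplication by $x$, and let $\mathsf Q$ project orthogonally to the constant function $\mathbf 1$. Inserting $I=\mathbf 1\langle\mathbf 1,\cdot\rangle+\mathsf Q$ successively in $a(t)=\langle\mathbf 1,\mathsf K^t\mathbf 1\rangle$ shows that the solution of (16) is

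$$
b(t)=\big\langle\mathsf K^{1/2}\mathbf 1,(\mathsf K^{1/2}\mathsf Q\mathsf K^{1/2})^{t-1}\mathsf K^{1/2}\mathbf 1\big\rangle .
$$

So $b$ is nonnegative and log-convex on $t\ge1$. If $b(2)=0$, then $a$ would be geometric, contradicting its asymptotics. Thus $b(t)>0$ for all $t\ge1$. Equation (16) gives $b(t)\le a(t)$, and summing it gives $\sum_{t\ge1}b(t)<1$.

For the matching lower bound, fix $\eta\in(0,1)$ and define

$$
f(t)=\min\{\delta t,\,-(1-\eta)\log b(t+1)\},\qquad t\ge0.
$$

This sequence is concave and vanishes at zero, so it is subadditive. By log-convexity,

$$
b(t)e^{f(t)}\le\frac{b(1)}{b(2)}\,b(t+1)^\eta,
$$

and the right side is summable. Dominated convergence therefore gives $\sum_{t\ge1}b(t)e^{f(t)}\le1$ for small $\delta>0$.

Induction in (16) now shows that $a(t)e^{f(t)}\le1$ for all $t$. Since $-\log a(t)=o(t)$, the minimum defining $f(t)$ is attained by its second argument for large $t$. Hence

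$$
a(t)^{1/(1-\eta)}\le b(t+1)\le a(t+1)
$$

for large $t$. Letting $\eta\downarrow0$ completes the proof. ∎

## References

[1] K. Okajima and T. Takahashi, *Asymptotic dynamics of alternating minimization for bilinear regression*, arXiv:2402.04751.

[2] K. Zhong, P. Jain and I. S. Dhillon, *Efficient matrix sensing using rank-1 Gaussian measurements*, ALT (2015).

[3] K. A. Chandrasekher, M. Lou and A. Pananjady, *Alternating minimization for generalized rank one matrix sensing: Sharp predictions from a random initialization*, arXiv:2207.09660.

[4] K. Lee and D. Stöger, *Randomly initialized alternating least squares: Fast convergence for matrix sensing*, arXiv:2204.11516.

[5] M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand, *State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees*, arXiv:2507.19611.

[6] A. D. McRae, *Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements*, arXiv:2609.06146.

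[7] I. V. Oseledets, M. V. Rakhuba and A. Uschmajew, *Alternating least squares as moving subspace correction*, arXiv:1709.07286.

[8] T. Vu, E. Chunikhina and R. Raich, *On asymptotic linear convergence rate of iterative hard thresholding for matrix completion*, arXiv:2112.14733.

[9] K. W. Wachter, *The limiting empirical measure of multiple discriminant ratios*, Ann. Statist. **8** (1980).

[10] M. Mondelli and A. Montanari, *Fundamental limits of weak recovery with applications to phase retrieval*, Found. Comput. Math. **19** (2019).

[11] W. Luo, W. Alghamdi and Y. M. Lu, *Optimal spectral initialization for signal recovery with applications to phase retrieval*, IEEE Trans. Signal Process. **67** (2019).

[12] A. Jambulapati, J. Li, C. Musco, A. Sidford and K. Tian, *Fast and near-optimal diagonal preconditioning*, arXiv:2008.01722.

[13] A. Montanari and S. Sen, *Semidefinite programs on sparse random graphs and their application to community detection*, STOC (2016).

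[14] I. M. Lifshitz, *The energy spectrum of disordered systems*, Adv. Phys. **13** (1964).

[15] A. J. Bray and G. J. Rodgers, *Diffusion in a sparsely connected space: A model for glassy relaxation*, Phys. Rev. B **38** (1988).

[16] K. Liu, Z. Wang and L. Wu, *The local landscape of phase retrieval under limited samples*, arXiv:2311.15221.

[17] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, Vol. I (2001).

[18] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab. **18** (2013).

[19] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math. **50** (1985).

[20] C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: A precise analysis of the estimation error*, COLT (2015).

[21] J. W. Silverstein and Z. D. Bai, *On the empirical distribution of eigenvalues of a class of large dimensional random matrices*, J. Multivariate Anal. **54** (1995).

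[22] T. Kaluza, *Über die Koeffizienten reziproker Potenzreihen*, Math. Z. **28** (1928).
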